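\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tO}{\widetilde O}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\sym}{sym}

\title{Estimating Floquet Multipliers\\ under Weak Noise of Unknown Color}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stable hyperbolic limit cycle of an unknown smooth vector field is perturbed by weak additive noise, and the full state is recorded for $n$ cycles. The noise is stationary, with a nonsingular but unknown spectral density. Near an equilibrium, the linearized fluctuations would then say nothing about the decay rates. For a cycle that lies in no hyperplane, and hence for every cycle in $\R^2$, we prove that
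\begin{enumerate}
\item[(a)] the linearized fluctuations determine all of the Floquet multipliers;
\item[(b)] an estimator that uses no noise model recovers each simple multiplier at the rate $n^{-1/2}$, provided the noise has amplitude $O(n^{-4})$ and satisfies a mixing condition and a spectral growth condition; and
\item[(c)] if, in addition, the noise is Gaussian with a spectrum of power-law size, as for fractional Brownian motion of any Hurst index, then this estimator attains the exact local minimax variance, for which we give a formula.
\end{enumerate}
For cycles inside a hyperplane, we find exactly which multipliers are determined. For the Hopf normal form in isotropic white noise, not knowing that the noise is white doubles the variance.
\end{abstract}

\section{Introduction}

Consider a stable periodic orbit $\gamma$ of a vector field $f$ on $\R^d$, observed through one solution of
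\begin{equation}\label{eq:model}
dx=f(x)\,dt+g\,dw(t),\qquad 0<g\ll1 .
\end{equation}
The task is to infer the Floquet multipliers of $\gamma$, as is done in studies of locomotion \cite{G}. For Brownian $w$ and $d=2$, Javeed \cite{J} used a periodic autoregression to derive an uncertainty principle. After $n$ cycles, an unbiased estimate $T$ of the multiplier $\lambda$ obeys
\begin{equation}\label{eq:javeed}
n\operatorname{var}(T)\ge(1-\lambda^2)\int_0^\tau\frac{ds}{\phi(s)^2\int_0^\tau\phi(t+s)^{-2}dt}=2\lambda^2\log\frac1{|\lambda|},
\end{equation}
where $\tau$ is the period and $\phi$ is the linearized flow on the Floquet mode.\footnote{The closed form is not in \cite{J}. If $F(s)$ is the inner integral, then $F'=(\lambda^{-2}-1)\phi^{-2}$ and $F(\tau)=\lambda^{-2}F(0)$, so the outer integrand is a multiple of $(\log F)'$.} That note ends by proposing an extension to other types of noise.

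The obstacle is that an experimenter seldom knows the type of noise, and has little reason to think it white. Human stride intervals, for instance, have long-range correlations \cite{H}. A slowly decaying fluctuation may reflect weak stability or persistent forcing. At an equilibrium the two cannot be separated: the linearized fluctuation $\xi$ is stationary, so $\dot\xi-B\xi$ is a stationary noise for \emph{every} constant matrix $B$.

On a cycle, the usual regression between cross sections also fails. Suppose $d=2$ and $\dot w$ is mean-square continuous, and let $y$ be the steady-state normal fluctuation. The regression slope between sections a time $\Delta t$ apart is $1+\frac12\Delta t\,(\log\E y^2)'+o(\Delta t)$. As the sections are refined, the product of the slopes around the orbit tends to $1$, whatever $\lambda$ is. We are led to ask:
\begin{quote}
\textit{If neither the vector field nor the color of the noise is known, can the stability of a periodic orbit be measured at all? If so, how precisely?}
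\end{quote}

We answer both questions in the weak-noise limit, for additive noise and a continuously observed state. Theorem~\ref{thm:id} says which multipliers are determined by the linearized fluctuations, for any stationary noise with a nonsingular spectral density. All of them are, unless $\gamma$ lies in a hyperplane and the variational equation has a time-invariant quotient. The other two theorems exclude that case. Theorem~\ref{thm:lower} is an uncertainty principle for mixing Gaussian noise with a spectrum of power-law size. Theorem~\ref{thm:upper} gives an estimator that attains it when $g=O(n^{-4})$. The same estimator keeps the rate $n^{-1/2}$ for a broad class of mixing non-Gaussian noises.

Kuehn, Lux and Neam\c{t}u \cite{KLN} showed that colored noise can hide a loss of stability at an equilibrium. Morr and Boers \cite{MB} correct for this within a parametric red-noise model, and Dieball et al.\ \cite{D} study how correlated noise masks a one-dimensional drift. For oscillators, Bonciolini, Boujo and Noiray \cite{BBN} fit a van der Pol model by treating the noise as white in a narrow band. We know of no earlier identifiability theorem or efficiency bound for multipliers in which both the vector field and the spectrum are nonparametric. The idea that periodic second-order statistics permit blind identification comes from communications theory \cite{TXK}, and our estimator is an instance of the generalized method of moments \cite{Ha}.

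\section{Derivation of the Lower Bound}\label{sec:derive}

Throughout, $d\ge2$ and $f$ is $C^\infty$, with bounded derivatives of every positive order. The $d-1$ nontrivial multipliers of $\gamma$ lie in the open unit disc, and $x(0)=\gamma(0)$. We choose the unit of time so that the least period is $2\pi$; our estimator will not be told this unit. Put $A(t)=Df(\gamma(t))$. The transition matrix of $\dot\xi=B(t)\xi$ is $\Phi_B(t,s)$, and $\Phi=\Phi_A$.

The target $\lambda=\lambda(A)$ is any given real function of $\Phi(2\pi,0)$ that is invariant under conjugation and smooth near the true value. Examples are a simple real multiplier and the real or imaginary part of a simple complex one. Then $B\mapsto\lambda(B)$ is smooth near $A$ in $L^2[0,2\pi]$, and its gradient $\nabla\lambda$ at $A$ is smooth and periodic. For a simple real multiplier,
\[
\langle\nabla\lambda,\delta\rangle=\lambda\int_0^{2\pi}u(t)^{\top}\delta(t)v(t)\,dt,
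\]
where $v$ and $u$ are the Floquet solutions of the variational equation and its adjoint, with $u^\top v=1$.

We write $|\cdot|$ for the Frobenius norm, $\langle\omega\rangle=1+|\omega|$, and $\hat\varphi(\omega)=\int\varphi(t)e^{-i\omega t}dt$. For periodic functions, $\|\cdot\|$ is the $L^2$ norm and $H^r$ is the Sobolev space. There are three nested conditions on the noise $\eta=\dot w$.
\begin{itemize}
\item[(N)] The process $(w(t))_{t\in\R}$ is centered and c\`adl\`ag, with $w(0)=0$, stationary increments, and $\E\sup_{[0,1]}|w|^2<\infty$. The noise has a spectral density matrix $S(\omega)$ that is positive definite almost everywhere. Thus $\E|\int\varphi^*dw|^2=\frac1{2\pi}\int\hat\varphi^*S\hat\varphi\,d\omega$.

\item[(C)] In addition to (N), $|S(\omega)|=O(|\omega|^b)$ at infinity for some $b<1$, and the following cumulant condition of Brillinger's type \cite{B} holds. Let $\mathcal Z_j$ be the set of coordinates of the second increments
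\[
w(t+u+u')-w(t+u)-w(t+u')+w(t),\qquad t\in[j,j+1],\quad u,u'\in[0,1].
\]
These have moments of all orders and, for each $p\ge2$ and with $j_1=0$,
\[
\sum_{j_2,\dots,j_p\in\Z}\Big(1+\sum_i|j_i|\Big)\sup_{z_i\in\mathcal Z_{j_i}}|\cum(z_1,\dots,z_p)|<\infty .
\]

\item[(G)] In addition to (C), $w$ is Gaussian, and $C^{-1}\sigma\,\Id\le S\le C\sigma\,\Id$, where $\sigma(\omega)=|\omega|^a\langle\omega\rangle^{b-a}$ with $|a|<1$ and $b<1$.
\end{itemize}
Condition (G) covers white noise and Ornstein--Uhlenbeck noise. It also covers fractional Brownian motion with any index $H\in(0,1)$, for which $a=b=1-2H$ and the covariances above are $O(|j|^{2H-4})$. Condition (C) further covers centered L\'evy processes with all moments and nonsingular covariance, such as Laplace motion. Isotropy is not assumed.

The derivation has three steps. We first record an orthogonality property of causal filters. We then use it to decide which multipliers the fluctuations determine. Finally, we compute the information that remains when the spectrum is free to vary, and transfer the resulting bound to \eqref{eq:model}.

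\subsection{Periodic Filters}

A \emph{periodic filter} is an integral operator $K$ whose kernel satisfies $K(t+2\pi,s+2\pi)=K(t,s)$ and decays exponentially in $|t-s|$. It sends $e^{i\omega t}$ to $\sum_mK_m(\omega)e^{i(\omega+m)t}$, where the \emph{harmonics} are
\[
K_m(\omega)=\frac1{2\pi}\int_0^{2\pi}\!\!\int_\R K(t,t-u)\,e^{-imt-i\omega u}\,du\,dt .
\]
The filter is time invariant exactly when $K_m=0$ for all $m\ne0$. It is \emph{causal} if $K(t,s)=0$ for $s>t$. The harmonics of a causal filter are Fourier transforms of $L^2$ functions supported in $u\ge0$. Plancherel's theorem therefore gives, for causal $K$ and $K'$,
\begin{equation}\label{eq:orth}
\int_\R\tr\big[K_m(\omega)K'_{-m}(\omega+m)\big]\,d\omega=0\qquad(m\in\Z).
\end{equation}

Call a continuous periodic $B$ \emph{admissible} if $B\dot\gamma=\ddot\gamma$ and $d-1$ of its multipliers lie in the open unit disc. These are the candidates for $A$ once the orbit is known. By Floquet's theorem,
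\begin{equation}\label{eq:floquet}
\Phi_B(t,s)=\dot\gamma(t)p_B(s)^\top+O(e^{-c(t-s)})\qquad(t\ge s),
\end{equation}
with $p_B$ periodic and $c>0$. So if $\delta$ is continuous and periodic with $\delta\dot\gamma=0$, then
\[
K^\delta(t,s)=\delta(t)\Phi(t,s)\mathbf 1_{s\le t}
\]
is a causal periodic filter. Let $\mathcal T$ be the space of smooth $\delta$ of this kind. It contains $\Pi(t)$, the orthogonal projection onto $\dot\gamma(t)^\perp$, and $\delta=\delta\Pi$ on $\mathcal T$. For $K=K^\delta$ with $\delta\in\mathcal T$, integration by parts in $t$ and $u$ gives
\begin{equation}\label{eq:symbol}
|K_m(\omega)|\le C_p\langle m\rangle^{-p}\langle\omega\rangle^{-1}\qquad\text{for every }p.
\end{equation}

Let $U$ be the smallest subspace of $\R^d$ that contains every $\dot\gamma(t)$, contains the range of every $A(t)-A(s)$, and is invariant under every $A(t)$. The matrices $A(t)$ all induce the same map on $\R^d/U$. We call the orbit \emph{full} if $U=\R^d$. An orbit that lies in no affine hyperplane is full, since its tangents span $\R^d$.

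\begin{lemma}\label{lem:invariant}
Let $\delta$ be continuous and periodic, with $\delta\dot\gamma=0$. Then $K^\delta$ is time invariant if and only if $\delta$ is constant and vanishes on $U$.
\end{lemma}

\begin{proof}
If $\delta$ is constant and vanishes on $U$, then $\delta\Phi(t,s)=\delta e^{(t-s)A(0)}$. Conversely, suppose $\delta(t)\Phi(t,s)=k(t-s)$ for $t\ge s$. Then $\delta=k(0)$ is constant. Differentiating in $s$ gives $k'(u)=k(u)A(s)$ for all $u\ge0$ and all $s$. Hence $\bigcap_u\ker k(u)$ contains the ranges of the differences $A(s)-A(s')$ and is invariant under each $A(s)$. It also contains each $\dot\gamma(s)$, so it contains $U$.
\end{proof}

\subsection{What the Fluctuations Determine}

To first order, $x=\gamma+g\xi$ with $\dot\xi=A\xi+\eta$. In the steady state, $\delta\xi=K^\delta\eta$ whenever $\delta\dot\gamma=0$. An admissible $B$ explains the same fluctuations by means of the noise
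\[
\dot\xi-B\xi=\eta+K^{A-B}\eta ,
\]
and it is a legitimate rival to $A$ only if this noise is stationary.

\begin{theorem}\label{thm:id}
Assume {\rm(N)}, and let $B$ be admissible. Then $\eta+K^{A-B}\eta$ is second-order stationary if and only if $B-A$ is a constant matrix that vanishes on $U$. For a full orbit, this forces $B=A$.
\end{theorem}

Thus the linearized fluctuations determine the multipliers on $U$. They do not constrain those on $\R^d/U$, where a rival can induce any real matrix with eigenvalues in the open left half-plane.

\begin{proof}
Sufficiency follows from Lemma~\ref{lem:invariant}. For necessity, put $G=\Id+K^{A-B}$. For any $\xi$ vanishing in the distant past, $G$ sends $\dot\xi-A\xi$ to $\dot\xi-B\xi$. Exchanging $A$ and $B$ therefore inverts it, and $G^{-1}-\Id$ is the causal filter with kernel $(B-A)(t)\Phi_B(t,s)\mathbf 1_{s\le t}$. This kernel decays because $B$ is admissible.

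Let $G_\theta$ be $G$ with both arguments of its kernel shifted by $\theta$. If $G\eta$ is second-order stationary, then $G_\theta\eta$ and $G\eta$ have the same covariance. Hence $P=G^{-1}G_\theta$ preserves the covariance of $\eta$:
\[
R(P^*\varphi,P^*\psi)=R(\varphi,\psi),\qquad\text{where } R(\varphi,\psi)=\int\hat\varphi^*S\hat\psi\,d\omega .
\]
Here $\varphi,\psi$ range over $W^{1,1}(\R)$. The form $R$ is finite on this space because $\int|S|\langle\omega\rangle^{-2}<\infty$. The adjoints of $G_\theta^{\pm1}$ preserve the space because $\partial_s\Phi_B(t,s)=-\Phi_B(t,s)B(s)$.

Write $P=\Id+N$ and $P^{-1}=\Id+N'$. Both $N$ and $N'$ are causal periodic filters. Replacing $\psi$ by $(P^*)^{-1}\psi$ gives $R(N^*\varphi,\psi)=R(\varphi,N'^*\psi)$. Now $\widehat{N^*\varphi}(\omega)=\sum_mN_m(\omega)^*\hat\varphi(\omega+m)$. Take $\hat\psi$ supported in an interval of length less than one, and $\hat\varphi$ supported in its translate by $m$. We obtain
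\[
N_m(\omega)S(\omega)=S(\omega+m)N'_{-m}(\omega+m)^*\quad\text{a.e.}
\]
Consequently,
\begin{equation}\label{eq:positive}
\tr\big[N_m(\omega)N'_{-m}(\omega+m)\big]=\big|S(\omega+m)^{-1/2}N_m(\omega)S(\omega)^{1/2}\big|^2 .
\end{equation}
The left side integrates to zero by \eqref{eq:orth}, so every $N_m$ vanishes. Hence $G_\theta=G$ for all $\theta$, and Lemma~\ref{lem:invariant} applies.
\end{proof}

\subsection{The Information in One Cycle}

Perturbing $A$ in the direction $\delta\in\mathcal T$ filters the noise through $K^\delta$. A change of spectrum can imitate the zeroth harmonic of this filter. The information carried by the other harmonics will turn out to be
\begin{equation}\label{eq:info}
I(\delta)=\sum_{m\ne0}\int_\R\big|S(\omega+m)^{-1/2}K^\delta_m(\omega)S(\omega)^{1/2}\big|^2d\omega .
\end{equation}
For a full orbit, $I(\delta)>0$ when $\delta\neq0$, by Lemma~\ref{lem:invariant}. Under (G),
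\begin{equation}\label{eq:Ibound}
I(\delta)\le C\|\delta\|_{H^{-b/2}}^2 .
\end{equation}
Indeed, $\int\langle\omega\rangle^{-2}\sigma(\omega)\sigma(\omega+m)^{-1}d\omega\le C\langle m\rangle^{-b}$. The region $|\omega|\le|m|/2$ contributes $O(|m|^{-b})$, while the region $|\omega+m|\le|m|/2$ and the remainder each contribute $O(|m|^{-1})$. Also $K^\delta_m=\sum_j\delta_{m-j}K^\Pi_j$, where the $\delta_j$ are Fourier coefficients. So \eqref{eq:Ibound} follows from \eqref{eq:symbol} for $K^\Pi$ and Young's inequality.

The next lemma connects \eqref{eq:info} with a finite record. Fix a real $\chi\in C_c^\infty(\R)$ equal to $1$ on $[0,1]$, and put $\chi_n(t)=\chi(t/2\pi n)$. Powers of $S$ act as Fourier multipliers, and $\HS$ denotes the Hilbert--Schmidt norm on $L^2(\R)$.

\begin{lemma}\label{lem:HS}
Assume {\rm(G)}. Let $N$ be a causal periodic filter satisfying \eqref{eq:symbol}, and put $\widetilde N_n=n^{-1/2}S^{-1/2}\chi_nNS^{1/2}$. Then $\|\widetilde N_n\|_{\HS}$ is bounded in terms of the constants in \eqref{eq:symbol}. Moreover $\tr\widetilde N_n^2=0$, $\|\widetilde N_n\|_{\op}\to0$, and
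\[
\|\widetilde N_n\|_{\HS}^2\to\Big(\int\chi^2\Big)\sum_m\int\big|S(\omega+m)^{-1/2}N_m(\omega)S(\omega)^{1/2}\big|^2d\omega .
\]
\end{lemma}

\begin{proof}
In Fourier variables, $\widetilde N_n$ has the kernel
\[
\frac1{2\pi\sqrt n}\sum_mS(\nu)^{-1/2}\hat\chi_n(\nu-\omega-m)N_m(\omega)S(\omega)^{1/2}.
\]
The functions $|\hat\chi_n|^2/4\pi^2n$ form an approximate identity of mass $\int\chi^2$, with a Schwartz profile. Their convolutions with $1/\sigma$ are at most $C(1/\sigma+\mathbf 1_{[-1,1]})$. Therefore
\[
\|\widetilde N_n\|_{\HS}\le C\sum_m\Big(\int|N_m(\omega)|^2\sigma(\omega)\big[\sigma(\omega+m)^{-1}+\mathbf 1_{|\omega+m|\le1}\big]d\omega\Big)^{1/2}<\infty .
\]

By density in the norm on the right, it suffices to prove the two limits when there are finitely many $N_m$, each bounded and compactly supported in $\R\setminus\Z$. The part of the kernel with $|\nu-\omega-m|>n^{-1/2}$ then has vanishing Hilbert--Schmidt norm. On the rest, the factors $S^{\pm1/2}$ are bounded and different $m$ have disjoint supports. Schur's test bounds the operator norm by $Cn^{-1/2}\|\hat\chi_n\|_{L^1}=O(n^{-1/2})$, and the approximate identity gives the stated limit.

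Finally, the factors $S^{\pm1/2}$ cancel in the double integral that defines $\tr\widetilde N_n^2$. What remains is $n^{-1}\iint\chi_n(t)\chi_n(s)\tr[N(t,s)N(s,t)]\,ds\,dt$, which is zero by causality.
\end{proof}

\subsection{The Uncertainty Principle}

Fix $\delta\in\mathcal T$. Using a tubular neighborhood, choose a smooth, compactly supported vector field $h$ with $h=0$ on $\gamma$ and $Dh(\gamma(t))=\delta(t)$. Let $\overline K$ be the time-invariant causal filter whose only harmonic is $K_0^\delta$. Define
\begin{equation}\label{eq:family}
f_\epsilon=f+\epsilon h,\qquad\eta_\epsilon=\eta-\epsilon\overline K\eta .
\end{equation}
For small $\epsilon$, this model has the same stable orbit $\gamma$, and it satisfies (G) if the original model does. Its target is $\lambda_\epsilon=\lambda(A+\epsilon\delta)$.

\begin{theorem}\label{thm:lower}
Assume {\rm(G)}, and let the orbit be full. Let $T_{n,g}$ be any estimators based on the solution of \eqref{eq:model} over $[0,2\pi n]$. For every nonzero $\delta\in\mathcal T$,
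\[
\lim_{R\to\infty}\liminf_{n\to\infty}\liminf_{g\to0}\sup_{|\epsilon|\le R/\sqrt n}\E_\epsilon\min\{n(T_{n,g}-\lambda_\epsilon)^2,R\}\ge\frac{\langle\nabla\lambda,\delta\rangle^2}{I(\delta)} .
\]
\end{theorem}

In this local minimax sense, the mean squared error of any estimator, biased or not, is at least $V/n$, where
\begin{equation}\label{eq:V}
\boxed{V=\sup_{0\ne\delta\in\mathcal T}\ \frac{\langle\nabla\lambda,\delta\rangle^2}{\displaystyle\sum_{m\ne0}\int_\R\big|S(\omega+m)^{-1/2}K^\delta_m(\omega)S(\omega)^{1/2}\big|^2d\omega}.}
\end{equation}

\begin{proof}
\emph{Step 1: linearization.} Fix $n$ and $\epsilon$, and drop $\epsilon$ from the notation. We show that the law of $\xi^g=(x-\gamma)/g$ converges in total variation to that of the solution $\xi=\xi(w)$ of $d\xi=A\xi\,dt+dw$, $\xi(0)=0$.

Choose a noninteger $r$ with $\max(0,-b/2)<r<(1-b)/2$. By Kolmogorov's criterion, $w$ lives on $X$, the closure in $C^r[0,2\pi n]$ of the smooth paths vanishing at $0$. Let $\mathcal H$ be its Cameron--Martin space. Integration maps $C^r$ boundedly into $\mathcal H$, because a compactly supported $C^r$ extension $u$ satisfies $\int|\hat u|^2/\sigma\le C\|u\|_{C^r}^2$. We have $\xi^g(w)=\xi(w+F_g(w))$, where
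\[
F_g(w)=\int_0^\cdot\Big[\frac{f(\gamma+g\xi^g)-f(\gamma)}g-A\xi^g\Big]dt .
\]
Both solution maps are $C^1$ diffeomorphisms of $X$, so $\Id+F_g$ is one too. The map $F_g:X\to\mathcal H$ is $C^1$. By Taylor's formula, it and its derivative are $O(g)$ on bounded sets. A bounded operator $X\to\mathcal H$ restricts to a Hilbert--Schmidt operator on $\mathcal H$, with norm at most a constant times the original one.

For such a map, Ramer's theorem \cite{R,UZ} states that $\E\varphi(w)=\E[\varphi(w+F_g(w))\Lambda_g]$ for all bounded measurable $\varphi$, where
\[
\Lambda_g=|{\det}_2(\Id+DF_g)|\exp\big(-\operatorname{div}F_g-\tfrac12\|F_g\|_{\mathcal H}^2\big)
\]
and $\operatorname{div}$ is the Skorokhod integral. After multiplication by a Lipschitz cutoff of $\|w\|_X$, the field $F_g$ has Gaussian Sobolev norm $O(g)$. Since the Skorokhod integral is local, $\operatorname{div}F_g\to0$ in probability. Thus $\Lambda_g\to1$ in probability. As $\E\Lambda_g=1$, the convergence holds in $L^1$, which proves the claim.

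\emph{Step 2: a more informative experiment.} In the linear model with parameter $\epsilon$, observing $\xi$ is the same as observing $\dot\xi-A\xi=\eta_\epsilon+\epsilon\delta\xi$ on $[0,2\pi n]$. Let $K_\epsilon$ be the causal filter with kernel $\delta(t)\Phi_{A+\epsilon\delta}(t,s)$. Duhamel's formula gives $K_\epsilon=K^\delta+\epsilon K_\epsilon K^\delta$. For $t\ge0$,
\[
\delta\xi=K_\epsilon\eta_\epsilon-\varphi_\epsilon z_\epsilon,\qquad z_\epsilon=\int_{-\infty}^0\Pi(0)\Phi_{A+\epsilon\delta}(0,s)\eta_\epsilon(s)\,ds,
\]
where $\varphi_\epsilon$ is $\delta(t)\Phi_{A+\epsilon\delta}(t,0)$, cut off smoothly for $t<0$. Put $N=K^\delta-\overline K$. The data are then the restriction to $[0,2\pi n]$ of
\begin{equation}\label{eq:larger}
\eta+\epsilon\chi_n(N+\epsilon K_\epsilon N)\eta-\epsilon\varphi_\epsilon z_\epsilon .
\end{equation}
It suffices to prove the bound for an observer who sees \eqref{eq:larger} on all of $\R$.

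\emph{Step 3: local asymptotic normality.} Let $\epsilon=\theta/\sqrt n$, and let $\beta=S^{-1/2}\eta$ be the whitened noise. The operator $\beta\mapsto S^{-1/2}\varphi_\epsilon z_\epsilon$ has bounded Hilbert--Schmidt norm. The filters $K_\epsilon N$ satisfy \eqref{eq:symbol} uniformly. By Lemma~\ref{lem:HS}, the whitened form of \eqref{eq:larger} is therefore a centered Gaussian process with covariance
\[
\Id+E_n,\qquad E_n=\theta(\widetilde N_n+\widetilde N_n^*)+o_{\HS}(1).
\]
The same lemma gives $\|E_n\|_{\op}\to0$ and $\|\widetilde N_n+\widetilde N_n^*\|_{\HS}^2\to2J$, where $J=I(\delta)\int\chi^2$. If $e_i$ are the eigenvalues of $E_n$, the log-likelihood ratio under $\theta=0$ is
\[
\frac12\sum_i\Big[\frac{e_i\beta_i^2}{1+e_i}-\log(1+e_i)\Big]=\theta\Delta_n-\frac{\theta^2J}2+o_P(1).
\]
Here $\Delta_n$ is the centered quadratic form of $\widetilde N_n$ in $\beta$. Lyapunov's theorem gives $\Delta_n\Rightarrow\mathcal N(0,J)$.

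For such an expansion, the H\'ajek--Le Cam theorem \cite[Theorem 3.11.5]{VW} states the following. For any estimators $T_n$ and any $R_0$, the supremum over finite sets $F\subset\R$ of
\[
\liminf_n\max_{\theta\in F}\E_{\theta/\sqrt n}\min\{n(T_n-\lambda_{\theta/\sqrt n})^2,R_0\}
\]
is at least $\E\min\{Z^2,R_0\}$, where $Z\sim\mathcal N(0,\langle\nabla\lambda,\delta\rangle^2/J)$. For fixed $F$ and $n$, Step 1 shows that the nonlinear and linear risks differ by $o(1)$ as $g\to0$, uniformly over estimators. To finish, let $R_0\to\infty$ and $\int\chi^2\to1$.
\end{proof}

\section{Attaining the Bound}\label{sec:attain}

\begin{theorem}\label{thm:upper}
There is an estimator $\hat\lambda$, based on $n$ cycles of \eqref{eq:model} and using no knowledge of $f$, $\gamma$, the period, $g$, or the law of $w$, with the following properties. Let the orbit be full, and let $n\to\infty$ with $0<g=O(n^{-4})$.
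\begin{enumerate}
\item[(a)] Under {\rm(C)}, the L\'evy distance between the law of $\sqrt n(\hat\lambda-\lambda)$ and $\mathcal N(0,v_n)$ tends to zero, for a bounded sequence $v_n$. There is a statistic $\hat v$ with $\hat v-v_n\to0$ in probability.
\item[(b)] Under {\rm(G)}, $v_n\to V$. Moreover, $\sqrt n(\hat\lambda-\lambda_\epsilon)\Rightarrow\mathcal N(0,V)$ along every family \eqref{eq:family} with $\epsilon=O(n^{-1/2})$. Hence the constant \eqref{eq:V} is sharp.
\end{enumerate}
\end{theorem}

Following Theorem~\ref{thm:id}, we look for the stable $B$ whose residual is stationary. We express this requirement as a list of moment conditions, find their best linear combination, and then estimate that combination from the data. For the rest of this section, (C) holds and the orbit is full.

\subsection{Moment Conditions}

Let $D\varphi(t)=\varphi(t+2\pi)-\varphi(t)$. Differencing removes both the unknown orbit and the wandering of the phase. Define
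\[
Y(t)=\int\Psi(t,s)\,d(Dw)(s),\qquad\Psi(t,s)=\Phi(t+2\pi,s)\mathbf 1_{s\le t+2\pi}-\Phi(t,s)\mathbf 1_{s\le t}.
\]
The leading terms of \eqref{eq:floquet} cancel, so $\Psi$ is a periodic filter. It satisfies \eqref{eq:symbol}. The law of $Y$ is invariant under shifts by $2\pi$. With $\zeta=D^2\eta$,
\begin{equation}\label{eq:Y}
\dot Y=AY+\zeta,\qquad\delta Y=K^\delta\zeta\quad\text{whenever }\delta\dot\gamma=0 .
\end{equation}
The noise $\zeta$ satisfies (N), with density $S_2=|e^{2\pi i\omega}-1|^4S$. The scalar factor has period one, so replacing $S$ by $S_2$ does not change the integrand of \eqref{eq:info}.

Let $\xi$ be the linearized solution with $\xi(0)=0$. Variation of constants for $D\xi$ shows that $D^2\xi(t)-Y(t)$ is $\Phi(t+2\pi,0)-\Phi(t,0)$ times a fixed random vector, so it decays exponentially. Next, integrate by parts on each interval $[j,j+1]$. This writes $Y(t)$ as a superposition of second increments of $w$, in which those near $j$ have total weight $O(e^{-c|t-j|})$. Hence the values of $Y$ satisfy the cumulant bound in (C), uniformly in the choice of origin.

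Fix nonzero real functions $\psi_l\in C_c^\infty(-l,l)$, $l\ge1$, with $\|\psi_l\|_{C^4}\le1$ and with span dense in the Schwartz space. Fix $\vartheta\in C_c^\infty(-2\pi,2\pi)$, $\vartheta\ge0$, whose translates $\vartheta_k=\vartheta(\cdot-2\pi k)$ sum to one. For continuous periodic $B$, put $r_B=\dot Y-BY$ and
\begin{align*}
Z^k_{m,l}(B)&=\int\vartheta_k(t)e^{-imt}\,r_B(t)\,(\psi_l*r_B)(t)^\top dt&&(m\ne0,\ l\ge1),\\
Z^k_{m,0}(B)&=\int_0^{2\pi}e^{-imt}(B\dot\gamma-\ddot\gamma)\,dt&&(m\in\Z).
\end{align*}
Derivatives of $Y$ are moved onto the smooth factors. Entries at $m$ and $-m$ are conjugate, and we treat such arrays as real vectors with the $\ell^2$ inner product. For each $l$, we also view the array as the Fourier series of a periodic function.

Let $q(B)=\E Z^k(B)$, and let $\varrho(B)$ be the second largest modulus among the multipliers of $B$, counted with multiplicity. Then $q(A)=0$, and
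\begin{equation}\label{eq:unique}
q(B)=0\ \text{ and }\ \varrho(B)<1\quad\Longrightarrow\quad B=A .
\end{equation}
Indeed, the conditions with $l=0$ make $B$ admissible. The others say that every nonzero harmonic of the covariance of $r_B$ vanishes, so $r_B$ is second-order stationary. Now apply Theorem~\ref{thm:id} to $\zeta$.

Let $L$ be the derivative of $q$ at $A$, and let $L_\ell$ be its part with $l\le\ell$. For $\delta\in\mathcal T$ and $l\geq1$, \eqref{eq:Y} gives
\begin{equation}\label{eq:L}
(L\delta)_{m,l}=-\int\big[K^\delta_m(\omega)S_2(\omega)+S_2(\omega+m)K^\delta_{-m}(\omega+m)^*\big]\overline{\hat\psi_l(\omega)}\,d\omega .
\end{equation}

\begin{lemma}\label{lem:elliptic}
Each $L_\ell$ is bounded on $H^r$ for all real $r$. For some finite $\ell$, the operator $L_\ell^*L_\ell$ is invertible on $H^r$ for all real $r$.
\end{lemma}

\begin{proof}
Up to a common factor, the $l=0$ component of $L\delta$ is $\delta\dot\gamma$, and the $l$th is the nonconstant part of $-\delta\Gamma_l-\Theta_l\delta$. Here
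\[
\Gamma_l(t)=\E\big[Y(t)(\psi_l*\zeta)(t)^\top\big],\qquad\Theta_l\delta(t)=\E\big[\zeta(t)(\psi_l*(\delta Y))(t)^\top\big].
\]
Insert the harmonics of $\Psi$ and use \eqref{eq:symbol}. This shows that $\Gamma_l$ is smooth and that
\[
|(\Theta_l\delta)_m|\le C\sum_j|\delta_{m+j}|\int|S(\omega)|\,|\Psi_j(\omega)|\,|\hat\psi_l(\omega-m)|\,d\omega\le C_p\langle m\rangle^{b-1}\sum_j\langle j\rangle^{-p}|\delta_{m+j}| .
\]
So $\Theta_l$ gains $1-b>0$ derivatives, and $L_\ell$ is bounded. Up to an operator that also gains $1-b$ derivatives, $L_\ell^*L_\ell$ is right multiplication by a positive multiple of $\dot\gamma\dot\gamma^\top+\sum_{l\le\ell}\Gamma_l\Gamma_l^\top$.

This matrix is positive definite for all $t$ when $\ell$ is large. To see why, suppose that a row vector $z$ annihilates $\dot\gamma(t)$ and every $\Gamma_l(t)$. Put $k(u)=z\Phi(t,t-u)\mathbf 1_{u\ge0}$. By \eqref{eq:Y}, $\int\hat kS_2\overline{\hat\psi_l}=0$ for all $l$. Thus $\hat kS_2=0$, so $k=0$ and $z=0$. Compactness of the circle gives one $\ell$ for all $t$.

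It follows that $L_\ell^*L_\ell$ is Fredholm of index zero on each $H^r$, and that its kernel consists of smooth functions. These kernels are finite dimensional and decrease with $\ell$, so they eventually equal $\ker L$. If $L\delta=0$, then $\delta\in\mathcal T$ and the bracket in \eqref{eq:L} vanishes for $m\ne0$. Hence \eqref{eq:positive} holds for these $m$ with $N=K^\delta$ and $N'=-K^\delta$. By \eqref{eq:orth}, $K^\delta$ is time invariant, and Lemma~\ref{lem:invariant} gives $\delta=0$.
\end{proof}

\subsection{Optimal Weights}

Fix $\ell$ as in Lemma~\ref{lem:elliptic}. A \emph{weight} is an array $c=(c_{m,l})$ that involves finitely many $l$ and decreases rapidly in $m$. Its long-run variance
\[
v(c)=\sum_k\operatorname{cov}\big(c\cdot Z^0(A),\,c\cdot Z^k(A)\big)
\]
is finite by the cumulant bound for $Y$. For every smooth periodic matrix function $e$, the array $\mathcal Re=L_\ell(L_\ell^*L_\ell)^{-1}e$ is a weight with $L^*\mathcal Re=e$. Therefore
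\[
V_*=\inf\{v(c):L^*c=\nabla\lambda\}<\infty .
\]

\begin{lemma}\label{lem:dual}
Under {\rm(G)}, $(c\cdot L\delta)^2\le v(c)I(\delta)$ for all weights $c$ and all $\delta\in\mathcal T$. Moreover, $V_*=V$.
\end{lemma}

\begin{proof}
Consider the real Hilbert space of sequences $(N_m)_{m\ne0}$ with $N_{-m}(-\omega)=\overline{N_m(\omega)}$ and $\|N\|^2=\sum_m\int|N_m|^2$. Transposition, $(N^\top)_m(\omega)=N_{-m}(\omega+m)^*$, is an isometry. Put $\sym N=(N+N^\top)/\sqrt2$ and $W_m=\sum_{l\ge1}c_{m,l}\hat\psi_l$, and define
\begin{align*}
c^\sharp&=\sym\big(S_2(\omega+m)^{1/2}W_m(\omega)S_2(\omega)^{1/2}\big)_{m\ne0},\\
\delta^\sharp&=-\sym\big(S(\omega+m)^{-1/2}K_m^\delta(\omega)S(\omega)^{1/2}\big)_{m\ne0}.
\end{align*}
Then
\[
v(c)=\|c^\sharp\|^2,\qquad I(\delta)=\|\delta^\sharp\|^2,\qquad c\cdot L\delta=\langle c^\sharp,\delta^\sharp\rangle .
\]
The first identity is Wick's formula for $c\cdot Z^k(A)=\int\vartheta_k\,\zeta^\top W\zeta$. The second holds because the cross term vanishes by \eqref{eq:orth}. The third is \eqref{eq:L}. Cauchy--Schwarz now gives the stated inequality, and with it $V\le V_*$.

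By Riesz's theorem, there is a symmetric $y$ with $\|y\|^2=V$ and $\langle y,\delta^\sharp\rangle=\langle\nabla\lambda,\delta\rangle$ on $\mathcal T$. The elements $c^\sharp$ are dense among the symmetric sequences. Indeed, if a symmetric $N$ is orthogonal to all of them, then each tempered function $S_2(\omega+m)^{1/2}N_m(\omega)S_2(\omega)^{1/2}$ is orthogonal to every $\hat\psi_l$, so $N=0$.

Given $\varepsilon>0$, choose $c$ with $\|c^\sharp-y\|<\varepsilon$, and put $e=\nabla\lambda-L^*c$. The weights with $l=0$ do not affect $c^\sharp$, and they can add to $L^*c$ any smooth function of the form $z(t)\dot\gamma(t)^\top$. We may thus assume that $e=e\Pi$. For every smooth $\delta$, \eqref{eq:Ibound} gives
\[
|\langle e,\delta\rangle|=|\langle e,\delta\Pi\rangle|\le\varepsilon I(\delta\Pi)^{1/2}\le C\varepsilon\|\delta\|_{H^{-b/2}} .
\]
So $\|e\|_{H^{b/2}}\le C\varepsilon$. Since $|S_2|\le C\langle\omega\rangle^b$, a weight $c'$ supported on $l\le\ell$ has $v(c')\le C\sum\langle m\rangle^b|c'_{m,l}|^2$. Lemma~\ref{lem:elliptic} therefore gives $v(\mathcal Re)\le C\varepsilon^2$. The weight $c+\mathcal Re$ satisfies the constraint, and its variance is at most $(\sqrt V+C\varepsilon)^2$.
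\end{proof}

\subsection{The Estimator}

Let $M=\lceil n^\alpha\rceil$, where $\alpha>0$ is a small absolute constant chosen below. Let $\mathcal P_M$ be the space of real matrix trigonometric polynomials of degree at most $M$, and let $\pi_M$ denote Fourier truncation at degree $M$. From now on we keep only the moments with $|m|\le M^2$ and $l\le M$. All averages are over the cycles $2M\le k\le n-2M$.
\begin{enumerate}
\item \emph{Period.} Put $\rho(p)^2=\int_0^1|x(t+p)-x(t)|^2dt$. Let $p_0$ be the first $p\ge n^{-1/2}$ with $\rho(p)\le1/n$, and let $\hat\tau$ minimize $\rho$ on $[p_0,3p_0/2]$. Set $\tilde x(t)=x(\hat\tau t/2\pi)$.

\item \emph{Moments.} Let $\hat g^2$ be the average of $\int\vartheta_k|\psi_1*D^2\tilde x|^2$. Form $\hat Z^k(B)$ from $Z^k(B)$ by substituting $D^2\tilde x/\hat g$ for $Y$ and $\pi_M(\tilde x|_{[0,2\pi]})$ for $\gamma$. Let $\hat q(B)$ be the average of the $\hat Z^k(B)$.

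\item \emph{Pilot.} Among $B\in\mathcal P_M$ with $\varrho(B)<1$, let $\hat B$ minimize
\[
|\hat q(B)|+n^{-0.45}\big(\|B\|_{C^1}+(1-\varrho(B))^{-1}\big).
\]

\item \emph{Weights.} Split the cycles into consecutive batches of length $\lfloor n^{1/4}\rfloor$. Let $\hat\Sigma$ be this length times the average outer square of the batch means of $\hat Z^k(\hat B)$. Let $\hat L$ be the derivative of $\hat q|_{\mathcal P_M}$ at $\hat B$, and let $\hat c$ minimize
\begin{equation}\label{eq:weights}
c\cdot\hat\Sigma c+M^{-1}|c|^2+n^{1/8}\|\hat L^*c-\pi_M\nabla\lambda(\hat B)\|^2 .
\end{equation}

\item \emph{Output.} Set $\hat\lambda=\lambda(\hat B)-\hat c\cdot\hat q(\hat B)$ and $\hat v=\hat c\cdot\hat\Sigma\hat c$.
\end{enumerate}
Minimizers are chosen measurably. If a step is undefined or needs data beyond the record, we output zero. The proof shows that this has vanishing probability.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
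Write $\tO(r_n)$ for $O_P(M^Cr_n)$, where the exponent $C$ is absolute. Finitely many exponents occur, and none depends on $\alpha$ or on the model. We fix $\alpha$ so that $M^C=O(n^{0.01})$ for all of them. Smooth functions differ from their truncations by less than any power of $n$. This applies in particular to $A$ and $A_M=\pi_MA$.

\emph{Step 1: from $x$ to $Y$.} Since $\Phi$ and $\partial_s\Phi$ are bounded for $s\le t$, we have $\sup_{[0,2\pi n]}|\xi|=O_P(n)$. The remainder $e=x-\gamma-g\xi$ solves $\dot e=Ae+O(|g\xi+e|^2)$. Variation of constants and a continuity argument give $\sup|e|=O_P(g^2n^3)$.

On bounded intervals, $\rho$ is within $O_P(g)$ of its noise-free version, which is comparable to $\operatorname{dist}(p,2\pi\Z)$. So with probability tending to one, $p_0\in[2\pi-C/n,2\pi]$, and $\hat\tau=2\pi+O_P(g)$. The contribution of $\gamma$ to $D^2\tilde x$ is a second difference with step $\hat\tau-2\pi$, and is therefore $O_P(g^2)$. Rescaling moves each time by $O_P(gn)$, and a change of variables transfers this displacement from $\xi$ to a test function. Altogether,
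\begin{equation}\label{eq:replace}
\Big|\int\varphi\,(D^2\tilde x/g-Y)\,dt\Big|\le\tO(n^{-1})\|\varphi\|_{C^1},
\end{equation}
simultaneously for all $\varphi$ supported within $M+2\pi$ of one of the times $2\pi k$ in use.

\emph{Step 2: sampling errors.} On $\mathcal P_M$, each $Z^k$ is a quadratic polynomial map between spaces of dimension $M^{O(1)}$. Its random coefficients are quadratic forms in $Y$. Their kernels have $C^2$ norm $M^{O(1)}$ and are supported within $O(M)$ of $(2\pi k,2\pi k)$. Let $z_k$ be a unit linear combination of these coefficients. A cumulant of products is a sum of products of cumulants over indecomposable partitions \cite[Theorem 2.3.2]{B}. The cumulant bound for $Y$ thus gives
\begin{equation}\label{eq:cum}
\sum_{k_2,\dots,k_p}\Big(1+\sum_i|k_i|\Big)|\cum(z_0,z_{k_2},\dots,z_{k_p})|\le C_pM^{Cp}.
\end{equation}

Because $Y$ has all moments, the integrals of $|Y|$ over the windows are $\tO(1)$, uniformly in $k$. Applying \eqref{eq:replace} in each variable shows that substituting $D^2\tilde x/g$ for $Y$ changes each coefficient by $\tO(n^{-1})$. The substitution for $\gamma$ has a smaller effect.

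The number $\E\int\vartheta_0|\psi_1*Y|^2$ is positive, since $\hat\psi_1$ has isolated zeros and the covariance of $Y$ is nonzero and integrable in each variable. Rescaling $w$ and $g$ by reciprocal constants, we take it to be $1$. Then $\hat g/g=1+\tO(n^{-1/2})$. Let $\overline Z$ be the average of the centered arrays $Z^k(A)$. By \eqref{eq:cum},
\begin{equation}\label{eq:sample}
\hat q-q=\tO(n^{-1/2})\ \text{ coefficientwise},\qquad\hat q(A_M)=\overline Z+\tO(n^{-1}).
\end{equation}

\emph{Step 3: the pilot.} Compare $\hat B$ with $A_M$ in the pilot criterion. With probability tending to one, $\|\hat B\|_{C^1}\le C$ and $\varrho(\hat B)\le1-1/C$. Also $|\hat q(\hat B)|$ and $|q(\hat B)|$ are $O_P(n^{-0.45})$. The first two bounds confine $\hat B$ to a set that is compact in the uniform norm and on which $\varrho<1$. Every coordinate of $q$ is continuous in that norm. So \eqref{eq:unique} gives $\|\hat B-A\|_\infty\to0$ in probability.

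The part of $q(A+\delta)$ with $l\le\ell$ equals $L_\ell\delta+O(\|\delta\|_\infty\|\delta\|)$, and $L_\ell$ is bounded below by Lemma~\ref{lem:elliptic}. For $\delta\in\mathcal P_M$, discarding $|m|>M^2$ changes $L_\ell\delta$ by at most $CM^{-2}\|\delta\|_{H^1}\le C\|\delta\|/M$. Hence $\hat\delta=\hat B-A_M$ satisfies
\[
\|\hat\delta\|=O_P(n^{-0.45}).
\]

\emph{Step 4: the weights.} Let $\Sigma$ be the long-run covariance of the retained moments, so that $v(c)=c\cdot\Sigma c$. Let $c_n$ minimize the nonrandom version of \eqref{eq:weights},
\[
v(c)+M^{-1}|c|^2+n^{1/8}\|\pi_M(L^*c-\nabla\lambda)\|^2 .
\]
Testing with truncations of weights that satisfy $L^*c=\nabla\lambda$ shows that the minimum is at most $V_*+o(1)$. With $v_n=v(c_n)$, it follows that
\begin{equation}\label{eq:cn}
\limsup v_n\le V_*,\qquad|c_n|^2=O(M),\qquad\|\pi_M(L^*c_n-\nabla\lambda)\|=O(n^{-1/16}).
\end{equation}

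By Steps 2 and 3, $\hat L$ and $\pi_M\nabla\lambda(\hat B)$ are within $\tO(n^{-0.45})$ of their nonrandom counterparts. Replacing $\hat Z^k(\hat B)$ by $Z^k(A)$ changes $\hat\Sigma$ by $\tO(n^{1/8-0.45})$. After this replacement, \eqref{eq:cum} with $p=2,4$ bounds the bias of $\hat\Sigma$ by $\tO(n^{-1/4})$ and its standard deviation by $\tO(n^{-3/8})$. The normal equations for $\hat c$ and $c_n$ thus differ by $\tO(n^{-1/4})$, and their matrices are at least $M^{-1}\Id$. Therefore $\hat c-c_n=\tO(n^{-1/4})$, and $\hat v-v_n\to0$ in probability.

\emph{Step 5: the limit law.} Expand $\lambda$ and $\hat q$ about $A_M$, using \eqref{eq:sample}:
\[
\lambda(\hat B)=\lambda+\langle\nabla\lambda,\hat\delta\rangle+\tO(n^{-0.9}),\qquad\hat q(\hat B)=\overline Z+L\hat\delta+\tO(n^{-0.9}).
\]
Since $(\hat c-c_n)\cdot\hat q(\hat B)=\tO(n^{-0.7})$, we get
\[
\hat\lambda-\lambda=-c_n\cdot\overline Z+\langle\nabla\lambda-L^*c_n,\hat\delta\rangle+\tO(n^{-0.7}).
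\]
By \eqref{eq:cn}, the middle term is $O_P(n^{-1/16-0.45})=o_P(n^{-1/2})$. By \eqref{eq:cum}, the centered variable $\sqrt n\,c_n\cdot\overline Z$ has variance $v_n+o(1)$. For $p\ge3$, its $p$th cumulant is $O(M^{Cp}n^{1-p/2})=o(1)$. The method of moments, along subsequences on which $v_n$ converges, proves (a).

\emph{Step 6: Gaussian noise.} Assume (G). For $\delta\in\mathcal T$, \eqref{eq:cn} gives $c_n\cdot L\delta\to\langle\nabla\lambda,\delta\rangle$. Lemma~\ref{lem:dual} then yields $\liminf v_n\ge V=V_*$, so $v_n\to V$.

Finally, let the data come from \eqref{eq:family} with $\epsilon=O(n^{-1/2})$. The bounds \eqref{eq:replace} and \eqref{eq:cum} are uniform in small $\epsilon$. The kernel that represents $Y$ in terms of $Dw$ changes by $O(\epsilon)$, with uniform exponential decay. So $\Sigma$ and the coefficients of $q$ change by $\tO(n^{-1/2})$, which is within the errors allowed above. Steps 3 and 4 therefore hold with the same $c_n$. Step 5, expanded about $\pi_M(A+\epsilon\delta)$, completes the proof of (b).
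\end{proof}

\section{An Explicit Example}

Consider the Hopf normal form $\dot z=iz+\frac\mu2(1-|z|^2)z$ with $\mu>0$. Its orbit is $\gamma(t)=(\cos t,\sin t)^\top$, and $\lambda=e^{-2\pi\mu}$. Suppose that the true noise satisfies (G) and is isotropic, $S=s(\omega)\Id$. The observer knows none of this.

Rotating the plane while shifting time by the same angle preserves both $I(\delta)$ and $\langle\nabla\lambda,\delta\rangle$. Since $I$ is convex, averaging over this symmetry reduces \eqref{eq:V} to the invariant directions $\delta=(c_1\gamma+c_2\dot\gamma)\gamma^\top$. For these, $\langle\nabla\lambda,\delta\rangle=2\pi\lambda c_1$ and
\[
K^\delta(t,t-u)=e^{-\mu u}\big(c_1\gamma(t)+c_2\dot\gamma(t)\big)\gamma(t-u)^\top\qquad(u\ge0).
\]
Only $m=\pm2$ contribute to \eqref{eq:info}, and they contribute equally. We have
\[
|K_2^\delta(\omega)|^2=\frac{c_1^2+c_2^2}{4(\mu^2+(\omega+1)^2)} .
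\]
The supremum is attained at $c_2=0$, and
\[
V=\frac{4\lambda^2\log(1/\lambda)}Q,\qquad Q=\int_\R\frac{s(\nu-1)}{s(\nu+1)}\,\frac{\mu\,d\nu}{\pi(\mu^2+\nu^2)} .
\]

For white noise $Q=1$, so $V$ is exactly twice the bound \eqref{eq:javeed}. In general, the reflection $\nu\mapsto-\nu$ inverts the ratio of spectra, and hence $Q\ge1$. Among isotropic noises, white noise is therefore the least favorable for this orbit. For Ornstein--Uhlenbeck noise, $s(\omega)=(\kappa^2+\omega^2)^{-1}$, the Poisson integral gives
\[
Q=1+\frac{4\mu}{\kappa\,[1+(\kappa+\mu)^2]} .
\]
When $\kappa$ is small, $V$ falls below \eqref{eq:javeed}, although the color is unknown. For this same noise, the product of the regression slopes between sections tends to $1$.

\section{Concluding Remarks}

Our results separate limit cycles from equilibria:
\begin{quote}
\textit{A full periodic orbit modulates its own fluctuations in a way that no stationary additive forcing can imitate. In the weak-noise limit, its stability can therefore be measured without a model for the noise.}
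\end{quote}
Their scope is limited in three ways.
\begin{itemize}
\item The noise must be additive in the observed coordinates, and the whole state must be observed. We do not treat an unknown state-dependent gain or measurement error.
\item The condition $g=O(n^{-4})$ keeps the whole record in the linear regime. We have not optimized the exponent, and we make no claim about fixed $g$.
\item For non-Gaussian noise, Theorem~\ref{thm:upper} gives the rate and an estimable variance. We do not claim that $V$ is a lower bound there, because higher-order statistics may carry more information.
\end{itemize}

Under (G), two features of the white-noise principle in \cite{J} persist. The constant $V$ is unchanged when $S$ is multiplied by a scalar, so the amplitude of the noise plays no role. The bound also holds for a continuous record, so faster sampling cannot replace additional cycles.

\end{document}
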